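\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Randomized Newton Methods Can Fail\\ on a Straight Curve of Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huynh and Engquist proved that Newton's method with state-dependent Gaussian noise converges almost surely and quadratically to a unique nondegenerate zero of an objective $f\ge0$ on the torus, and they proposed an extension to sets of minimizers. We show that this extension is false in general and that no other choice of the noise level repairs it. We consider smooth functions on the two-torus that vanish exactly on a fixed closed geodesic and grow quadratically away from it. The full Newton step is perturbed by isotropic Gaussian noise whose positive variance may depend on the whole past. For generic $f$ in this class, the distance to the minimizers almost surely does not converge Q-superlinearly. On an open subset of the class we determine exactly the best rate that any choice of variances achieves, and it is at best linear. On a smaller open subset, which contains trigonometric polynomials, every choice fails: with probability one, the objective values do not tend to zero.
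\end{abstract}

\section{Introduction}
Newton's method is fast near a nondegenerate minimizer and unreliable elsewhere, and adding noise is a simple way to make it search globally. If the minimum value is known, the noise can be tied to the value of the objective so that it switches off only at global minimizers. Noise of this kind was studied for gradient descent in \cite{Woj,ERY}. Huynh and Engquist \cite{HE} add the term $f(X_n)^\alpha Z_n$, with $Z_n$ standard Gaussian, to the Newton step on the torus. They assume that $f\ge0$ vanishes at a single point, near which the Hessian is positive definite and Lipschitz. The iterates then converge almost surely for $\alpha>\frac12$, and quadratically for $\alpha>1$.

An important source of problems with known minimum value is overparameterization, and there the minimizers are not isolated. For this reason \cite[Section 3]{HE} proposes to allow a set of minimizers and to measure the distance to that set. The natural substitute for nondegeneracy is the Morse--Bott condition: the minimizers form a manifold, and the Hessian is positive definite in the normal directions. For $C^2$ functions this is locally equivalent to the Polyak--\L ojasiewicz inequality \cite{RB}. Flat manifolds are a relevant case, since redundant neurons in a two-layer network produce affine subspaces of minimizers \cite{Sim}.

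Under the Morse--Bott condition, regularized and rank-truncated Newton methods converge quadratically from nearby points \cite{RB,Zeng}. For the unmodified method, the closest negative result we know is an example of Rebjock and Boumal \cite[Section 4]{RB}, in which one step from special points near a line of minimizers lands arbitrarily far away. This does not decide what a randomized method does. In fact, Newton's method approaches the minimizers in that example from almost every starting point (Remark \ref{rem:RB}). Chaotic behavior of Newton's method at irregular singular points of equations goes back to Griewank and Osborne \cite{GO}.

We study smooth Morse--Bott functions on $\T^2$ whose set of minimizers is a fixed straight circle. The noise is isotropic Gaussian, and its level may be chosen by any rule under which the iterates have densities, for instance any rule with positive variance. The rule may use the whole past and complete knowledge of $f$. For an open and dense set of such functions, no rule gives Q-superlinear convergence (Theorem \ref{thm:generic}). We then construct an open set of such functions, each with a multiplier $\rho$, for which the best root rate over all rules is exactly $\min\{1,\lambda_*\rho\}$ (Theorem \ref{thm:main}). Here $\lambda_*\approx0.78$ is a universal constant, and $\rho$ takes every value in $(0,2]$. If $\lambda_*\rho<1$, the optimum is attained by noise proportional to $f^{1/2}$, the borderline exponent excluded in \cite{HE}. If $\lambda_*\rho>1$, every rule fails to converge almost surely. This gives trigonometric polynomials with the same property in every dimension $d\ge2$ (Corollary \ref{cor:poly}).

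The proof has two parts. Near a straight curve of minimizers the Newton step is not small, because the iterates move along the curve according to a one-dimensional map. The first part shows that no noise rule can hold the iterates in the region where this map is repelling, which includes all the points where convergence would be fast. The second part constructs $f$ so that all other orbits approach a cycle of period two, along which the distance to the minimizers is multiplied by $\rho$ per step. Several ingredients are standard: transverse Lyapunov exponents \cite{AYYK}, drift functions \cite{MT}, recovering a function from a prescribed Newton map by integration, and the stabilizing effect of multiplicative noise on a scalar recursion \cite{SB}.

\section{Statement of Results and Proofs}
Let $\T=\R/\mathbb Z$, and let $\ang t$ be the distance from $t$ to $\mathbb Z$. Points of $\T^2$ are written $z=(x,y)$ with $|y|\le\frac12$. We put $S=\T\times\{0\}$ and $U_\delta=\{|y|\le\delta\}$, so $|y|$ is the distance to $S$. The pair $Z=(\zeta',\zeta)$ is standard Gaussian. The positive constants $c,C$ may change from line to line.

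\subsection*{Assumptions}
The objective satisfies the following conditions.
\begin{itemize}
\item[\textbf{A1}] $f\in C^\infty(\T^2)$ is nonnegative and its zero set is $S$.
\item[\textbf{A2}] $f_{yy}>0$ on $S$.
\end{itemize}
Let $\mathcal M$ be the class of these functions, with the $C^5$ topology. The words open and dense always refer to $\mathcal M$. Let $H$ be the Hessian of $f$. As in \cite{HE}, put $N(z)=z-H(z)^{-1}\nabla f(z)$ if $H(z)$ is invertible and $N(z)=z$ otherwise. We study the scheme
\begin{equation}\label{eq:scheme}
X_{n+1}=N(X_n)+\sigma_nZ_n\pmod{\mathbb Z^2},\qquad X_n=(x_n,y_n),\quad Z_n=(\zeta_n',\zeta_n).
\end{equation}
A choice of $X_0$ and $(\sigma_n)$ is called a \emph{noise rule} if it satisfies the next condition.
\begin{itemize}
\item[\textbf{A3}] For some filtration $(\F_n)$, the variables $X_n$ and $\sigma_n\in[0,\infty)$ are $\F_n$-measurable, and $Z_n\sim \mathcal N(0,I_2)$ is $\F_{n+1}$-measurable and independent of $\F_n$. Each $X_n$ with $n\ge1$ has a density.
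\end{itemize}

\begin{remark}
The density requirement holds if $X_0\notin S$ and $\sigma_n>0$ whenever $X_n\notin S$. Thus \textbf{A3} covers $\sigma_n=f(X_n)^\alpha$ for every $\alpha$, all positive cooling schedules, and scale mixtures such as isotropic Cauchy noise. Under \textbf{A3} the iterates $X_1,X_2,\dots$ almost surely avoid any fixed null set, and we use this without further comment.
\end{remark}

We also use L\'evy's conditional Borel--Cantelli lemma \cite[Section 4.3]{Dur}: almost surely, events $E_n\in\F_{n+1}$ occur infinitely often if and only if $\sum_n\bbP(E_n\mid\F_n)=\infty$.

\begin{proposition}[The Newton map near $S$]\label{prop:newton}
Let $f\in\mathcal M$ and $b(x)=2/f_{yy}(x,0)$. There are smooth functions $P,Q,D$ on $U_{1/4}$, depending continuously on $f$ in the $C^1$ norm, such that
\begin{equation}\label{eq:N}
N=(N_1,N_2)=\Big(x+\frac PD,\ y\,\frac QD\Big)\qquad\text{where }yD\ne0 .
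\end{equation}
On $S$ one has $P=b'$, $Q=b'^2/b$ and $D=b''$. If $f$ is even in $y$, so are $P,Q,D$.
\end{proposition}
\begin{proof}
Write $f=y^2a$ with $a=\int_0^1(1-t)f_{yy}(x,ty)\,dt>0$, and put $u=2a+ya_y$. Then $f_y=yu$, $f_{xy}=yu_x$ and $f_{yy}=u+yu_y$. Define
\[
D=\frac{u_x^2-a_{xx}(u+yu_y)}{2a^3},\qquad
P=\frac{a_x(u+yu_y)-uu_x}{2a^3},\qquad
Q=\frac{u_x(u_x-a_x)-ya_{xx}u_y}{2a^3}.
\]
Then $\det H=-2a^3y^2D$, and Cramer's rule gives \eqref{eq:N}. The remaining claims follow from these formulas, since $a=1/b$ and $u=2/b$ on $S$.
\end{proof}

It is harmless to redefine $N$ by \eqref{eq:N} at the points of $S$ where $D\ne0$, and we do so. To first order, the Newton step is then $(x,y)\mapsto(T(x),m(x)y)$, where
\[
T(x)=x+\frac{b'}{b''},\qquad m(x)=\frac{b'^2}{b\,b''}.
\]
We also need the functions
\[
A=2b''^2-b'b''',\qquad B(x)=(DP_y-PD_y)(x,0),
\]
and we note that $T'=A/b''^2$. The multiplier $m$ vanishes only at critical points of $b$. A nondegenerate critical point is a fixed point of $T$ with $T'=2$, so the Newton step doubles the distance to it. The next proposition says that Gaussian noise cannot undo this doubling, because $1.4<\sqrt2$. We need an exponent $s>\frac12$ in order to sum over the infinitely many branches of $T$ near a zero of $b''$.

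\begin{proposition}[Negative moments of Gaussian steps]\label{prop:gauss}
For all $t\in\R$ one has $\E|1+t\zeta|^{-1/2}\le1.38$. Moreover, there are $s\in(\frac12,\frac34)$ and $\eps\in(0,1)$ with the following property. If $\gamma(y)-\kappa y$ is $\eps$-Lipschitz on $\R$ for some $\kappa\in\R$, then
\begin{equation}\label{eq:gauss}
\E\,|x+\sigma\zeta'-\gamma(y+\sigma\zeta)|^{-s}\le1.4\,|x-\gamma(y)|^{-s},\qquad x,y\in\R,\ \sigma\ge0 .
\end{equation}
\end{proposition}
\begin{proof}
Let $t\neq0$ and $w=1/(2t^2)$. Apply the identity $|x|^{-1/2}=\Gamma(\frac14)^{-1}\int_0^\infty u^{-3/4}e^{-ux^2}du$ to $x=t^{-1}+\zeta$, take the expectation, and substitute $v=2u/(1+2u)$. This gives
\[
\E|1+t\zeta|^{-1/2}=F(w):=\frac{w^{1/4}}{\Gamma(\frac14)}\int_0^1\big(v(1-v)\big)^{-3/4}e^{-wv}\,dv .
\]
Let $c_0=\Gamma(\frac14)/\sqrt\pi<2.046$. Under the Beta$(\frac14,\frac14)$ law, $(2v-1)^{2k}$ has mean $(\frac12)_k/(\frac34)_k$, where $(\cdot)_k$ is the rising factorial. Expanding around $v=\frac12$ and using $(\frac34)_k\ge(\frac34)^k$, we get
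\[
F(w)=c_0w^{1/4}e^{-w/2}\sum_{k\ge0}\frac{(w^2/16)^k}{k!\,(\frac34)_k}\le c_0w^{1/4}e^{-w/2+w^2/12}.
\]
On $(0,\frac72]$ the last expression is largest at $w=(3-\sqrt3)/2$ or at $w=\frac72$, where it is below $1.376$ and $1.351$ respectively. For $w\ge\frac72$, split the integral at $\frac12$ and use $(1-v)^{-3/4}\le1+1.37v$ on $[0,\frac12]$. Then
\[
F(w)\le1+\frac{1.37}{4w}+\frac{c_0}2w^{1/4}e^{-w/2}<1.35 .
\]
This proves the first claim.

Put $C_\nu=\sup_t\E|1+t\zeta|^{-\nu}$. The density of $1+t\zeta$ on $[-\frac12,\frac12]$ is bounded uniformly in $t$, so $C_{3/4}<\infty$. H\"older's inequality gives $C_\nu\le C_{1/2}^{3-4\nu}C_{3/4}^{4\nu-2}$ for $\frac12\le\nu\le\frac34$. Hence we can fix $\frac12<s<\nu<\frac34$ with $C_\nu\le1.39$.

Let $v=x-\gamma(y)$. The quantity inside the absolute value on the left of \eqref{eq:gauss} is $v+\sigma(\zeta'+\psi-\kappa\zeta)$, where $\psi$ is a function of $\zeta$ with $|\psi|\le\eps|\zeta|$. Shift $\zeta'$ by $\psi$, and apply H\"older's inequality with the exponent $\nu/s$ and its conjugate $q$. The left side of \eqref{eq:gauss} becomes
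\[
\E\Big[|v+\sigma(\zeta'-\kappa\zeta)|^{-s}e^{\psi\zeta'-\psi^2/2}\Big]\le1.39\,|v|^{-s}\Big(\E e^{q(q-1)\eps^2\zeta^2/2}\Big)^{1/q}.
\]
The last factor tends to $1$ as $\eps\to0$.
\end{proof}

We fix $s$ and $\eps$ from now on, and we record some further Gaussian facts. Define
\[
\lambda(t)=\exp\E\log|1+t\zeta|,\qquad \lambda_*=\inf_t\lambda(t).
\]
The variables $\log|1+t\zeta|-\log\max\{1,|t|\}$ are bounded in $L^2$. For $|t|\le1$ this follows from Proposition \ref{prop:gauss}, and for $|t|\ge1$ it holds because $t^{-1}+\zeta$ has a bounded density. So $\lambda$ is even, continuous, and tends to infinity with $|t|$. Jensen's inequality gives $\lambda\ge1.38^{-2}$. Since $\log|1-v|\le v^2-v$ for $v\ge0$, we also have $2\log\lambda(t)=\E\log|1-t^2\zeta^2|\le3t^4-t^2$. Therefore
\begin{equation}\label{eq:lambda}
\tfrac12<\lambda_*<1,\qquad\lambda_*=\lambda(t_*)\ \text{ for some }t_*>0 .
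\end{equation}
Numerically $\lambda_*\approx0.78$, but the proofs use only \eqref{eq:lambda}. Finally,
\begin{equation}\label{eq:far}
\E\big[\varphi(z+\sigma Z);\ |\sigma Z|\ge\tfrac1{20}\big]\le C\min\{1,\sigma^2\}\int_{\T^2}\varphi\qquad\text{for all }\varphi\ge0\text{ on }\T^2 .
\end{equation}
For $\sigma\le1$ this holds because the density of $\sigma Z$ at $v$ is at most $C\sigma^2|v|^{-4}$. For $\sigma\ge1$ the periodized Gaussian density is uniformly bounded.

We next describe the regions in which the iterates cannot be held.

\begin{definition}\label{def:rep}
Let $L\ge2$ and $r>0$. Consider at most $L$ closed intervals $I\subset\T$ of length at most $\frac1{16}$, each with a slope $\kappa=\kappa_I$ satisfying $|\kappa|\le L-1$. They form an \emph{$(L,r)$-repelling family} if
\begin{equation}\label{eq:cone}
|B+\kappa A|+L\,b'^2|b''|/b<\eps|A|\qquad\text{on each }I,
\end{equation}
and each $I$ has one of the following types.
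\begin{itemize}
\item \emph{Doubling}: $A>1.99\,b''^2>0$ on $I$, and $I\cup T(I)\subset(x_I-r,x_I+r)$ for some center $x_I$. The centers of different doubling intervals are at least $1/L$ apart.
\item \emph{Steep}: $|b'|<3|b''|/r$ and $A>b''^2/r^2$ on $I$.
\item \emph{Polar}: $|b'|>|b''|/r$ and $|A|>b'^2/L$ on $I$.
\end{itemize}
\end{definition}

Given such a family and $0<\delta_0\le1/(16L)$, the \emph{box} of $I$ is the parallelogram
\[
R=\{(x,y):|y|\le\delta_0,\ x-\kappa y\in I\},
\]
which we identify with a lift to $\R^2$. Let $\mathcal R$ be the union of the boxes. A \emph{kernel} is a function on $\T^2$ that equals $|x-\gamma(y)|^{-s}$ on one box and vanishes elsewhere, where $\gamma(y)-\kappa y$ is $\eps$-Lipschitz on $\R$ and $\kappa$ is the slope of that box. A \emph{potential} is a countable sum $\sum w_ik_i$ of kernels with weights $w_i\ge0$, and its \emph{mass} is $\sum w_i$. Potentials of finite mass are integrable because $s<1$.

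\begin{lemma}[Effect of the Newton step]\label{lem:pull}
For each $L\geq 2$ there is $r_L>0$ with the following property. Take an $(L,r)$-repelling family with $r\le r_L$, and let $\delta_0$ be small enough. Then for every $1$-periodic $L$-Lipschitz function $g:\R\to\R$ there is a potential $W$ of mass at most $0.71$ such that
\[
\ang{N_1-g(N_2)}^{-s}\le W\qquad\text{on }\mathcal R\cap\{D\ne0\}.
\]
\end{lemma}
\begin{proof}
Assume $r\le1/(8L^2)$ and put $\Phi=N_1-g(N_2)$. Lift the intervals to $[-1,1]$ and subtract an integer from $g$, so that $|\Phi-P/D|\le2L$ on every box. For $|\ell|\le L$ consider the one-form
\[
\Omega_\ell=D^2(dN_1-\ell\,dN_2)=D^2dx+D\,dP-P\,dD-\ell\,(QD\,dy+yD\,dQ-yQ\,dD).
\]
It is smooth on $U_{1/4}$, and on $S$ it equals $A\,dx+(B-\ell b'^2b''/b)\,dy$. By continuity we can choose $\delta_0$, independently of $g$, so that on each box and for all $|\ell|\le L$,
\begin{equation}\label{eq:cone2}
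|\Omega_\ell(\kappa,1)|<\eps\,|\Omega_\ell(1,0)|,
\end{equation}
and the inequalities defining the type hold with $P,D,\Omega_\ell(1,0)$ in place of $b',b'',A$. On doubling boxes we may also assume $|N_1-x_I|<r$ and $|N_2|<r$.

\emph{Step 1: level sets.} Put $\Theta=\Phi$ on doubling and steep boxes. On a polar box we have $\frac12|P/D|\le|\Phi|\le2|P/D|$, and we put $\Theta=-1/\Phi$, extended continuously by $0$ to $\{D=0\}$. Let $\mu$ be $1.99$, $r^{-2}$ or $1/(4L)$ on doubling, steep or polar boxes respectively. We claim that for each box and each $\vartheta\in\R$ there is $\gamma$, with $\gamma(y)-\kappa y$ being $\eps$-Lipschitz, such that
\begin{equation}\label{eq:level}
|\Theta(x,y)-\vartheta|\ge\mu\,|x-\gamma(y)|\qquad\text{on the box.}
\end{equation}

Take a segment in the box with direction $v=(1+\kappa u,u)$, where $|u|\le1/\eps$. By \eqref{eq:cone2} and connectedness, $\Omega_\ell(v)$ is nonzero, with a sign that depends only on the box. Where $D=0$ we have $\Omega_0=-P\,dD$, so the segment meets $\{D=0\}$ in finitely many points. In particular, $\mathcal R\cap\{D=0\}$ is a null set. Away from these points $\Theta$ is locally Lipschitz. Since $g$ is $L$-Lipschitz, at almost every point of the segment the derivative of $\Theta$ equals $\Omega_\ell(v)/D^2$, or $\Omega_\ell(v)/(D\Phi)^2$ in the polar case, for some $|\ell|\le L$.

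Use the coordinate $\xi=x-\kappa y\in I$, and change the signs of $\Theta$ and $\vartheta$ if necessary. We have shown that $\Theta$ increases in $\xi$ with slope at least $\mu$, and that
\begin{equation}\label{eq:mono}
\Theta(\xi',y')>\Theta(\xi,y)\qquad\text{whenever }\xi'-\xi>\eps|y'-y| .
\end{equation}
Let $\gamma_0(y)$ be the point of $I$ that minimizes $|\Theta(\cdot,y)-\vartheta|$. Then $|\Theta-\vartheta|\ge\mu|\xi-\gamma_0(y)|$. Suppose that $\gamma_0(y')-\gamma_0(y)>\eps|y'-y|$. Then $\gamma_0(y')$ is not the left endpoint of $I$ and $\gamma_0(y)$ is not the right endpoint. Hence $\Theta(\gamma_0(y'),y')\le\vartheta\le\Theta(\gamma_0(y),y)$, contrary to \eqref{eq:mono}. So $\gamma_0$ is $\eps$-Lipschitz. Extending it by constants and putting $\gamma=\kappa y+\gamma_0$ proves \eqref{eq:level}.

\emph{Step 2: weights.} At each point, $\ang\Phi=|\Phi-j|$ for an integer $j$ nearest to $\Phi$.

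On a steep box, $|j|\le4/r$. Summing the kernels given by \eqref{eq:level} with $\vartheta=j$, we bound $\ang\Phi^{-s}$ by a potential of mass at most $(8/r+1)r^{2s}$.

On a polar box, $|j|\ge1/(4r)$ and $|\Phi-j|=|j\Phi|\,|\Theta+1/j|\ge\frac12j^2|\Theta+1/j|$. Taking $\vartheta=-1/j$, we obtain a potential of mass at most $\sum_{|j|\ge1/(4r)}(8L/j^2)^s$.

On a doubling box, $|\Phi-(x_I-g(0))|\le(1+L)r\le1/(4L)$. At most one center satisfies $\ang{x_I-g(0)}<1/(2L)$. On its box $j$ is constant, so one kernel of weight $1.99^{-s}$ suffices. On every other doubling box, $\ang\Phi\ge1/(4L)\ge|\xi-x_I|/(4Lr)$, so one kernel of weight $(4Lr)^s$ suffices.

The total mass is at most $1.99^{-1/2}+C_Lr^{2s-1}$, where $C_L$ depends only on $L$. Since $1.99^{-1/2}<0.709$ and $s>\frac12$, this is at most $0.71$ for small $r$.
\end{proof}

Combining the last two results gives one drift function that works for all noise levels at once.

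\begin{lemma}[No trapping]\label{lem:notrap}
In the setting of Lemma \ref{lem:pull}, let $K\subset\T$ be compact and covered by the interiors of the intervals. Let $W_0$ be a potential of finite mass with $W_0\ge1$ on $\mathcal R$. There is a potential $W$ of finite mass such that, for all sufficiently small $\delta$,
\begin{equation}\label{eq:drift}
\E\big[(W\one_{U_\delta})(N(z)+\sigma Z)\big]+\tfrac12W_0(z)\le W(z)
\end{equation}
for all $\sigma\ge0$ and all $z\in K\times[-\delta,\delta]$ with $D(z)\ne0$. For such $\delta$ and every noise rule, almost surely $X_n\notin K\times[-\delta,\delta]$ infinitely often.
\end{lemma}
A suitable $W_0$ always exists: on each box take the kernel $|x-\kappa y-\xi_0|^{-s}$ with $\xi_0\in I$.
\begin{proof}
Let $k$ be a kernel with box $R$ and curve $\gamma$. Let $g$ be the $1$-periodic function with $g=\gamma$ on $[-\frac14,\frac14]$ and $g(\frac12-y)=g(y)$. It is $L$-Lipschitz. We claim that
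\begin{equation}\label{eq:smooth}
\E\big[(k\one_{U_\delta})(z+\sigma Z)\big]\le1.4\,\ang{x-g(y)}^{-s}+C\delta,\qquad z\in\T^2,\ \sigma\ge0,
\end{equation}
with a universal constant $C$. Lift $z$ to the unit square centered at the center of $R$. All other lattice translates of $R$ are at distance at least $\frac18$ from $z$, and so is $R$ itself if $|y|>\frac14$. By \eqref{eq:far}, these boxes contribute at most $C\int_{U_\delta}k\le C\delta$. If $|y|\le\frac14$, then $R$ contributes at most $1.4|x-\gamma(y)|^{-s}$ by \eqref{eq:gauss}. This proves \eqref{eq:smooth}.

Starting from $W_0$, apply \eqref{eq:smooth} at the point $N(z)$ and then Lemma \ref{lem:pull} to each kernel of $W_i$. We obtain a potential $W_{i+1}$, independent of $\sigma$ and $\delta$, such that
\[
\E\big[(W_i\one_{U_\delta})(N(z)+\sigma Z)\big]\le W_{i+1}(z)+C\delta\operatorname{mass}(W_i)\qquad\text{on }\mathcal R\cap\{D\ne0\}.
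\]
Its mass is at most $1.4\cdot0.71=0.994$ times that of $W_i$. Hence $W=\sum_{i\ge0}W_i$ has finite mass. Choose $\delta$ so small that $C\delta\operatorname{mass}(W)\le\frac12$ and $K\times[-\delta,\delta]\subset\mathcal R$. Summing over $i$ gives \eqref{eq:drift}.

Fix $n\ge1$, and let $\tau$ be the first time from $n$ on at which the iterate lies outside $K\times[-\delta,\delta]$. Summing \eqref{eq:drift} along the process stopped at $\tau$ gives $\E[\tau-n\mid\F_n]\le2W(X_n)$. This is finite almost surely, because $W$ is integrable and $X_n$ has a density.
\end{proof}

This already gives a lower bound for generic objectives.

\begin{theorem}[No Q-superlinear convergence]\label{thm:generic}
Let $f\in\mathcal M$ be such that $b'$ and $b''$ have only simple zeros. Such functions form an open and dense subset of $\mathcal M$. There is $c=c(f)>0$ such that, for every noise rule,
\[
\limsup_{n\to\infty}\frac{|y_{n+1}|}{|y_n|}\ge c\qquad\text{almost surely.}
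\]
\end{theorem}
\begin{proof}
Openness is clear. For density, let $\tilde b=b+\mu_1\cos2\pi x+\mu_2\sin2\pi x$ and replace $f$ by $fb/\tilde b$. A multiple zero of $\tilde b'$ or of $\tilde b''$ at $x$ determines $(\mu_1,\mu_2)$ as a smooth function of $x$. So the bad parameters form a null set.

At each of the finitely many zeros of $b'b''$ we have $A\ne0$, and the left side of \eqref{eq:cone} vanishes for $\kappa=-B/A$. Choose $L$ large and $r=r_L$. Sufficiently short intervals around the zeros of $b'$ are doubling, and those around the zeros of $b''$ are polar. Apply Lemma \ref{lem:notrap} to a smaller compact neighborhood $K$ of these zeros. After decreasing $\delta$, we have $c|y|\le|N_2|\le\frac14$ for $x\notin K$ and $|y|\le\delta$, with $c\in(0,1]$.

If $0<v\le\frac14$ and $t\in\bigcup_{j\ge0}[j,j+\frac12]$, then $\ang{v+t}\ge v$. The variable $\sigma\zeta$ lies in this union with probability at least $\frac14$, for every $\sigma\ge0$. By symmetry, whenever $x_n\notin K$ and $|y_n|\le\delta$, the conditional probability of $|y_{n+1}|\ge c|y_n|$ is at least $\frac14$. On the event $\{y_n\to0\}$ there are infinitely many such times by Lemma \ref{lem:notrap}, and the conditional Borel--Cantelli lemma applies. If $y_n\not\to0$, the upper limit is at least $1$.
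\end{proof}

We now construct the example. For $0<h<\frac1{100}$ put
\[
K=[-h,h]\cup[\tfrac12-h,\tfrac12+h],\qquad G_1=[h,\tfrac12-h],\qquad J_1=[0.15,0.35].
\]
Let $G_2=G_1+\frac12$ and $J_2=J_1+\frac12$, and write $G=G_1\cup G_2$ and $J=J_1\cup J_2$. Let $\mathcal U$ be the set of $f\in\mathcal M$ with the following properties.
\begin{itemize}
\item[\textbf{U1}] For some $r\le r_{10}$, the set $K$ is covered by the interiors of a $(10,r)$-repelling family whose intervals have slope $0$ and are disjoint from $J$.
\item[\textbf{U2}] $b'b''\ne0$ on $G$, and $T(G_1)\subset(0.74,0.76)$, $T(G_2)\subset(0.24,0.26)$.
\item[\textbf{U3}] $|T'|<\frac12$ on $J$.
\end{itemize}
These are strict inequalities on compact sets, so $\mathcal U$ is open. For $f\in\mathcal U$, the contraction principle gives unique points $p_i\in J_i$ with $T(p_1)=p_2$ and $T(p_2)=p_1$. The number
\[
\rho(f)=|m(p_1)\,m(p_2)|^{1/2}>0
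\]
depends continuously on $f$.

\begin{lemma}[The example]\label{lem:example}
If $h$ is small enough, then for every $\rho\in(0,2]$ the set $\mathcal U$ contains a function $f_\rho=\sin^2(\pi y)/(\pi^2b(x))$ with $\rho(f_\rho)=\rho$. The function $f_2$ satisfies $m>1$ on $J$.
\end{lemma}
\begin{proof}
Fix $r<\min\{r_{10},\eps/500\}$, and let $h$ be small in terms of $r$ and $\eps$. We prescribe the step $\tau=b'/b''$ in the form $\tau=\tan\phi$. Define $\phi:[0,\frac12]\to[0,\pi]$ by
\[
\phi(x)=\begin{cases}\arctan x,&0\le x\le h^2,\\ \arctan(\frac34-x),&h+h^2\le x\le\frac12-h-h^2,\\ \pi+\arctan(x-\frac12),&\frac12-h^2\le x\le\frac12,\end{cases}
\]
with affine interpolation on the two gaps. The affine pieces have slopes between $1/(2h)$ and $4/h$. Round off each of the four corners within distance $h^3$, so that $\phi$ becomes smooth, changes by $O(h^2)$, and satisfies $\phi'>0.99$ on the first and last rounded pieces. Set
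\[
b'(x)=2\exp\int_{1/4}^x\cot\phi,\qquad0<x<\tfrac12 .
\]
This is a positive multiple of $x$ near $0$ and of $\frac12-x$ near $\frac12$. So it extends to a smooth odd function on $\T$. Let $b$ be its even periodic primitive with $b(\frac14)=1/\rho$. Then $\tau=b'/b''$ is odd and equals $\tan\phi$ on $[0,\frac12]$.

On $[2h,\frac12-2h]$ we have $b'=1/(\frac34-x)$. To the left of this interval $b'$ is increasing, and to the right $\cot\phi\le5$. Hence $|b'|\le4e^{10h}\le5$ and $\int_0^{1/4}b'\le4h+\log\frac32<0.45$. It follows that $b\ge\frac1{20}$, so $f_\rho\in\mathcal M$ and
\[
|m|=|\tau b'|/b\le100|\tau| .
\]
On $G_1$ we have $T=\frac34+O(h)$. On $J_1$ we have $T=\frac34$ and $m=1/b$ exactly. Since $T$ is odd and $m$ is even, this gives \textbf{U2}, \textbf{U3}, $(p_1,p_2)=(\frac14,\frac34)$ and $\rho(f_\rho)=\rho$. If $\rho=2$, then $b\le\frac12+\log\frac54<1$ on $J$, so $m>1$ there.

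It remains to check \textbf{U1}. Let $K^+$ be the closed $h^2/2$-neighborhood of $K$. From $T'=1+(1+\tau^2)\phi'$ we obtain, on $K^+$ away from the two poles of $\tau$,
\[
T'>1.99,\qquad\text{and}\qquad T'\ge\frac{1+\tau^2}{2h}\ge\frac{|\tau|}h\quad\text{where }|\tau|\ge\frac r4 .
\]
In particular, $A\ge b'^2/(2h)>0$ where $|\tau|\ge r/4$, and by continuity at the poles. Take the components of the following subsets of $K^+$:
\[
\{|\tau|\le r/2\},\qquad\{r/4\le|\tau|\le2/r\},\qquad\{3/(2r)\le|\tau|\le\infty\}.
\]
There are two, six and two components respectively, and their interiors cover $K$. By the bounds above they are doubling (with centers $0$ and $\frac12$), steep and polar respectively.

Since $f_\rho$ is even in $y$, we have $B=0$. So \eqref{eq:cone} with $\kappa=0$ holds at the poles, and elsewhere it reads $10|m|<\eps T'$. Where $|\tau|\le r/2$ this follows from $500r<\eps$. Where $|\tau|\ge r/4$ it follows from $1000h<\eps$.
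\end{proof}

We fix such an $h$. Let $\mathcal C=\{(p_1,0),(p_2,0)\}$, and let $E_\eta$ be the event that $|y_n|\le\eta$ for all large $n$. The next lemma shows that the iterates can stay near $S$ only by following the cycle $\mathcal C$.

\begin{lemma}[Capture by the cycle]\label{lem:capture}
Let $f\in\mathcal U$ and let $O$ be a neighborhood of $\mathcal C$. There is $\eta>0$ such that, for every noise rule, the following holds almost surely on $E_\eta$. For all large $n$, the iterate $X_n$ lies in $O$, the point $x_n$ alternates between $J_1$ and $J_2$, and $y_{n+1}=N_2(X_n)+\sigma_n\zeta_n$ as real numbers.
\end{lemma}
\begin{proof}
We first show that the noise must become small. Let $\eta\le\frac16$ and $v\in\R$, and put $Y=\{t:\ang{v+t}\le\eta\}$. The map $t\mapsto t-3\eta\operatorname{sgn}t$ sends $Y\cap\{|t|>3\eta\}$ injectively into the complement of $Y$. It preserves length and increases every centered Gaussian density. Therefore
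\[
\bbP(|\sigma\zeta|>3\eta)\le2\,\bbP(\ang{v+\sigma\zeta}>\eta),\qquad\sigma\ge0 .
\]
By the conditional Borel--Cantelli lemma, $\sum_n\bbP(|y_{n+1}|>\eta\mid\F_n)<\infty$ almost surely on $E_\eta$. Since $\zeta_n$ and $\zeta'_n$ have the same conditional law, the inequality above and the same lemma show that $|\sigma_n\zeta_n|\le3\eta$ and $|\sigma_n\zeta_n'|\le3\eta$ for all large $n$.

If $\eta$ is small, Lemma \ref{lem:notrap} gives arbitrarily large $n$ with $x_n\in G$. On $G\times[-\eta,\eta]$ we have $|N_1-T(x)|+|N_2|\le C|y|$. By \textbf{U2}, the points $x_n$ alternate between $J_1$ and $J_2$ from then on, and no reduction modulo $1$ occurs in the second coordinate. For $x_n\in J_i$ put $e_n=|x_n-p_i|$. By \textbf{U3},
\begin{equation}\label{eq:en}
e_{n+1}\le\tfrac12e_n+C|y_n|+|\sigma_n\zeta_n'| .
\end{equation}
Thus $\limsup e_n\le C\eta$, and the lemma follows for small $\eta$.
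\end{proof}

We can now prove the main result.

\begin{theorem}[Optimal rate and almost sure failure]\label{thm:main}
Let $f\in\mathcal U$ and $\rho=\rho(f)$.
\begin{itemize}
\item[(i)] For every noise rule, $\liminf_n|y_n|^{1/n}\ge\lambda_*\rho$ almost surely on the event $\{y_n\to0\}$.
\item[(ii)] If $\lambda_*\rho>1$, there is $\eta=\eta(f)>0$ such that, for every noise rule, almost surely $|y_n|>\eta$ infinitely often.
\item[(iii)] If $\lambda_*\rho<1$, the bound in (i) is attained. There is a smooth $w>0$ on $\T$ such that the rule $\sigma_n=w(x_n)f(X_n)^{1/2}$ gives $|y_n|^{1/n}\to\lambda_*\rho$ almost surely, for every $X_0\notin S$.
\item[(iv)] Let $\sigma_n=f(X_n)^\alpha$ with $\alpha>\frac12$, and let $X_0\notin S$. If $\rho<1$, then $|y_n|^{1/n}\to\rho$ almost surely. If $\rho>1$, then almost surely $y_n\not\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
Given $\beta>0$, choose a neighborhood $O$ of $\mathcal C$ such that $\log|Q/D|$ is within $\beta$ of $\log|m(p_i)|$ on the part of $O$ near $(p_i,0)$. Take $\eta$ from Lemma \ref{lem:capture}. Put $t_n=\sigma_n/N_2(X_n)$ if $X_n\in O\setminus S$, and $t_n=0$ otherwise. The variables $\log|1+t_n\zeta_n|-\log\lambda(t_n)$ are martingale differences with bounded variances, so their averages tend to zero almost surely. On $E_\eta$ we have, for all large $n$,
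\[
y_{n+1}=y_n\,\frac QD(X_n)\,(1+t_n\zeta_n).
\]
Since $x_n$ alternates between $J_1$ and $J_2$, it follows that
\begin{equation}\label{eq:rate}
\limsup_{n\to\infty}\Big|\frac1n\log|y_n|-\log\rho-\frac1n\sum_{k<n}\log\lambda(t_k)\Big|\le\beta\qquad\text{almost surely on }E_\eta .
\end{equation}
We have $\lambda(t_k)\ge\lambda_*$ and $\{y_n\to0\}\subset E_\eta$. Letting $\beta\to0$ proves (i). If $\lambda_*\rho>1$, take $\beta<\log(\lambda_*\rho)$. Then \eqref{eq:rate} contradicts $|y_n|\le\frac12$, so $E_\eta$ is a null event. This proves (ii).

For (iii), choose $w$ with $w(p_i)=t_*|m(p_i)|\,b(p_i)^{1/2}$. The rules in (iii) and (iv) have the form $\sigma_n=\sigma(X_n)$, where $\sigma$ is continuous and positive off $S$. As $z\notin S$ approaches $\mathcal C$, the ratio $\sigma(z)/|N_2(z)|$ tends to a limit $t$, with $t=t_*$ in (iii) and $t=0$ in (iv). By shrinking $O$ we may assume that $\big||t_n|-t\big|\le\beta$ whenever $X_n\in O\setminus S$. Since $\lambda$ is continuous, \eqref{eq:rate} gives $|y_n|^{1/n}\to\rho\lambda(t)$ almost surely on $\{y_n\to0\}$. If $\rho\lambda(t)>1$, this event is therefore null. It remains to show that it has probability one if $\rho\lambda(t)<1$.

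In that case choose $\beta>0$ and $q<1$ such that
\[
\log\rho+\beta+\E\log\big(|1+t\zeta|+\beta|\zeta|\big)<\log q .
\]
Let $\tilde\zeta_n=\zeta_n$ if $t_n\ge0$ and $\tilde\zeta_n=-\zeta_n$ otherwise. These are independent standard Gaussian variables. By the strong law of large numbers there is $M$, independent of $X_0$, such that with probability at least $\frac12$,
\[
|Z_n|\le M(n+1)\quad\text{and}\quad\prod_{k<n}\rho e^\beta\big(|1+t\tilde\zeta_k|+\beta|\tilde\zeta_k|\big)\le Mq^n\qquad\text{for all }n\ge0 .
\]
On this event, as long as the iterates alternate within $O$, we have $|y_n|\le CMq^n|y_0|$ and $\sigma_n|Z_n|\le CM^2(n+1)q^n|y_0|$. By \eqref{eq:en} and induction, they do so forever if $X_0$ lies in a small enough neighborhood $O'$ of $\mathcal C$. Thus $y_n\to0$ with probability at least $\frac12$ from every point of $O'\setminus S$.

Take $\eta'$ from Lemma \ref{lem:capture} for $O'$. On $E_{\eta'}$ the iterates eventually lie in $O'$. Off $E_{\eta'}$ there are infinitely many times with $|y_n|>\eta'$. At these times $\sigma_n$ is bounded above and below, so, as in the entrance lemma of \cite{HE}, the conditional probability of $X_{n+1}\in O'$ is bounded below. In both cases $O'$ is visited infinitely often almost surely. Hence $\bbP(y_k\to0\mid\F_n)\ge\frac12$ infinitely often, and L\'evy's zero--one law gives $y_n\to0$ almost surely.
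\end{proof}

Noise rules on $\T^d$ are defined by \textbf{A3} with $Z_n\sim\mathcal N(0,I_d)$.

\begin{corollary}[A counterexample in every dimension $d\ge2$]\label{cor:poly}
For every $d\ge2$ there are a trigonometric polynomial $f\ge0$ on $\T^d$ and a constant $c>0$ with the following properties. The zero set of $f$ is a straight circle on which the Morse--Bott condition holds, the Hessian is invertible almost everywhere, and for every noise rule
\[
\limsup_{n\to\infty}f(X_n)\ge c\qquad\text{almost surely.}
\]
The same bound holds for Newton's method without noise from almost every starting point.
\end{corollary}
\begin{proof}
By \eqref{eq:lambda} and Lemma \ref{lem:example}, the open set $\{f\in\mathcal U:\lambda_*\rho(f)>1\}$ contains $f_2$. So it contains $a_0(x)\sin^2\pi y$ for some positive trigonometric polynomial $a_0$. Put
\[
f=a_0(x)\sin^2\pi y+\sum_{i=3}^d\sin^2\pi z_i .
\]
The function $\det H$ is analytic and not identically zero, so $H$ is invertible almost everywhere. Since $H$ is block diagonal, from time $1$ on the first two coordinates follow \eqref{eq:scheme} and satisfy \textbf{A3} for the full filtration. Now apply Theorem \ref{thm:main}(ii).

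Let $j_N$ be the Jacobian determinant of $N$. The function $(\det H)^{2d}j_N$ extends analytically to $\T^d$. It is not identically zero, because $j_N$ tends to $T'm\prod_{i\ge3}(-\tan^22\pi z_i)$ as $y\to0$, and $T'm\ne0$ at almost every point of a doubling interval. Hence $N$ is a local diffeomorphism off a closed null set, and preimages of null sets are null. So $\sigma_n=0$ with $X_0$ uniformly distributed is a noise rule.
\end{proof}

The failure in Theorem \ref{thm:main} could in principle be caused by increasingly rare excursions. For the scheme of \cite{HE} and functions near $f_2$, the next result rules this out.

\begin{proposition}[No convergence in probability]\label{prop:prob}
Let $f\in\mathcal U$ satisfy $|m|>1$ on $J$. Let $\sigma_n=f(X_n)^\alpha$ with $\alpha>\frac12$, and let $X_0\notin S$. Then $y_n$ does not tend to $0$ in probability.
\end{proposition}
\begin{proof}
Put $\Lambda(y)=\log(1/\ang y)$. As $\sigma\to0$ we have, uniformly in $v$,
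\begin{align}
\E\Lambda(v+\sigma\zeta)&=\Lambda(v)-\log\lambda(\sigma/v)+o(1),&&0<|v|\le\tfrac14,\label{eq:L1}\\
\E\Lambda(v+\sigma\zeta)&\le\log(1/\sigma)+C,&&v\in\R.\label{eq:L2}
\end{align}
The first estimate holds because $\Lambda(u)=\log(1/|u|)$ for $|u|\le\frac12$, while the density of $v+\sigma\zeta$ is at most $C\sigma^2|u|^{-3}$ elsewhere. The second holds because the periodized density is at most $C/\sigma$.

By \textbf{U2} the zeros of $b'b''$ lie in $K$, and they are simple since $A\ne0$ there. Let $\Delta(x)$ be the distance to these zeros. Suppose that $X_n=(x,y)\in U_\delta$ with $\delta$ small, and let $c_1$ be a small constant. If $|y|\le c_1\Delta^2$, then $|Q|\ge c\Delta^2$ and $|D|\ge c\Delta$. So $c\Delta^2|y|\le|N_2|\le\frac14$, and \eqref{eq:L1} applies. Otherwise $\log(1/\sigma_n)\le4\alpha\log(1/\Delta)+C$, and \eqref{eq:L2} applies. In both cases,
\begin{equation}\label{eq:loss}
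\E[\Lambda(y_{n+1})\mid\F_n]\le\Lambda(y)+C\Delta(x)^{-s}.
\end{equation}
The slopes in \textbf{U1} are zero, so a finite sum $W_0$ of kernels with constant curves satisfies $W_0\ge\Delta^{-s}\ge1$ on $\mathcal R$. Take $W$ from Lemma \ref{lem:notrap} and set
\[
V=\big(\Lambda(y)+M_1\one_{\{x\notin J\}}+M_2W\big)\one_{U_\delta}.
\]
For $x\in K$, the estimates \eqref{eq:drift} and \eqref{eq:loss} show that $V$ decreases in expectation by at least $1$ if $M_2$ is large. For $x\in G$, the point $N(X_n)$ is at distance at least $\frac1{20}$ from $\{x\notin J\}$, which contains $\mathcal R$. Also $\sigma_n/N_2\to0$ uniformly as $\delta\to0$, because $\alpha>\frac12$. By \eqref{eq:far} and \eqref{eq:L1}, the expected increment of $V$ is at most
\[
-\log|m(x)|-M_1\one_{\{x\notin J\}}+o(1).
\]
This is below a negative constant if $M_1$ is large and then $\delta$ is small.

The expected exit time from $U_\delta$ is therefore at most $CV(X_n)$. The function $V$ is integrable, and the transition density from points outside $U_\delta$ is bounded. So the gaps between visits to the complement of $U_\delta$ have bounded conditional expectations. By Markov's inequality, the expected number of these visits up to time $n$ is at least $cn$ for large $n$. Hence $\bbP(|y_n|>\delta)\not\to0$.
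\end{proof}

\begin{remark}\label{rem:RB}
Unbounded Newton steps alone do not cause failure. The example of \cite{RB} is $f=\frac12(1+x^2)y^2$ on $\R^2$. Its Newton map is exactly $(T(x),m(x)y)$, with
\[
T(x)=\frac{2x}3-\frac29\Big(\frac1{x-1/\sqrt3}+\frac1{x+1/\sqrt3}\Big),\qquad m(x)=\frac{2x^2}{3x^2-1}.
\]
The map $T$ preserves the upper half-plane, fixes $i$, and has degree three. So the Cauchy law is invariant and ergodic \cite{Aar}. The Cauchy mean of $\log|x-v|$ is $\log|i-v|$ for real $v$. Birkhoff's theorem then gives $|y_n|^{1/n}\to|m(i)|=\frac12$ from almost every starting point.
\end{remark}

\begin{remark}\label{rem:curved}
Our mechanism needs the curve of minimizers to be straight. Near a general Morse--Bott curve write $f=\frac12F^2$ with $\nabla F\ne0$. The Newton step $v$, together with a scalar $\mu$, solves
\[
\nabla^2F\,v+\mu\nabla F=0,\qquad\nabla F\cdot v-\mu F=-F .
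\]
At a point of the curve with nonzero curvature this linear system is invertible. Nearby, $(v,\mu)=O(F)$ and $F(z+v)=O(F(z)^2)$, so the steps are short and contract quadratically. This is why our open sets are taken within $\mathcal M$, where $S$ is fixed.
\end{remark}

\section{Conclusion and Future Directions}
The uniqueness assumption in \cite{HE} cannot be replaced by the Morse--Bott condition, even for trigonometric polynomials in two variables. On a straight circle of minimizers, Q-superlinear convergence is lost for generic objectives. On the open set $\mathcal U$, tuning the noise level improves the linear rate by the factor $\lambda_*$ and no more, and no tuning gives convergence when $\lambda_*\rho>1$. An extension that covers all Morse--Bott problems must therefore change more than the noise level. Regularizing the step is the natural choice, since it restores local quadratic convergence \cite{RB}.

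Our proofs concern the full Newton step with isotropic Gaussian noise, and they leave adaptive covariance matrices and damped steps open. We have not decided whether some rule converges when $\lambda_*\rho=1$, or whether R-superlinear convergence is impossible for generic $f\in\mathcal M$. It would also be interesting to know the sign of the transverse Lyapunov exponent along the affine sets of minimizers of specific networks.

\begin{thebibliography}{99}
\bibitem{Aar} J. Aaronson, \emph{Ergodic theory for inner functions of the upper half plane}, Ann. Inst. H. Poincar\'e Sect. B 14 (1978), 233--253.
\bibitem{AYYK} J. C. Alexander, J. A. Yorke, Z. You and I. Kan, \emph{Riddled basins}, Internat. J. Bifur. Chaos 2 (1992), 795--813.
\bibitem{Dur} R. Durrett, \emph{Probability: Theory and Examples}, 5th ed., Cambridge University Press, 2019.
\bibitem{ERY} B. Engquist, K. Ren and Y. Yang, \emph{An algebraically converging stochastic gradient descent algorithm for global optimization}, arXiv:2204.05923.
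\bibitem{GO} A. Griewank and M. R. Osborne, \emph{Analysis of Newton's method at irregular singularities}, SIAM J. Numer. Anal. 20 (1983), 747--773.
\bibitem{HE} E. Huynh and B. Engquist, \emph{Convergence of a randomized Newton method in nonconvex optimization}, arXiv:2609.10465.
\bibitem{MT} S. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.
\bibitem{RB} Q. Rebjock and N. Boumal, \emph{Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions}, arXiv:2303.00096.
\bibitem{Sim} B. \c Sim\c sek, F. Ged, A. Jacot, F. Spadaro, C. Hongler, W. Gerstner and J. Brea, \emph{Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances}, ICML 2021, arXiv:2105.12221.
\bibitem{SB} R. S. Smith and B. Bamieh, \emph{Stochasticity in feedback loops: great expectations and guaranteed ruin}, arXiv:1912.08267.
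\bibitem{Woj} S. Wojtowytsch, \emph{Stochastic gradient descent with noise of machine learning type. Part I: discrete time analysis}, J. Nonlinear Sci. 33 (2023).
\bibitem{Zeng} Z. Zeng, \emph{A Newton's iteration converges quadratically to nonisolated solutions too}, arXiv:2101.09180.
\end{thebibliography}

\end{document}
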